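# A Short Proof of the End-to-End Guarantee for Masked Diffusion under Conditional Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheriff (2026) proved that, for a stationary source with conditional mixing length $\tau_c$, empirical risk minimization learns a masked denoiser to excess risk $\varepsilon'$ from $(1/\varepsilon')^{O(\tau_c\log|\mathcal V|)}$ sequences of any length, and deduced a KL guarantee for parallel decoding. We give a shorter proof with the same hypotheses, estimator, window and probability floor. It rests on a one-line inequality: a predictor that is optimal for one distribution is nearly optimal for any distribution close to it in $\ell_1$. Applied twice, this inequality replaces both the approximation lemma and the covering argument of the original proof, and it removes a logarithmic factor from the sample size. The bound for dilated decoding needs no further estimate, because a window denoiser cannot tell a dilated schedule from a sequential one. We also reprove the accompanying minimax lower bound without Hilbert's projective metric or Assouad's lemma. The only outside tools are the inequalities of Jensen, Hoeffding and Pinsker.

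## 1 Introduction

A masked diffusion model learns to predict hidden tokens from visible ones and generates a sequence by filling in several positions at a time. Its output has two sources of error: the predictor is fitted to a finite sample, and tokens filled in together are drawn independently. Sheriff (2026) controls both for stationary sources in which distant tokens have exponentially small influence. That proof uses a different tool for each task. A bound of KL by total variation handles truncation to a window, a cover of the predictor class handles estimation, and the Fannes–Audenaert inequality handles parallel decoding.

We show that one elementary comparison is enough for all three tasks. If $f$ maximizes $\langle Q,\log f\rangle$ over a set of predictors with log-loss at most $\ell$, then every competitor $g$ and every $P$ satisfy
$$
\langle P,\log(g/f)\rangle\le\langle P-Q,\log(g/f)\rangle\le\ell\,\|P-Q\|_1. \tag{1}
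$$
We reprove the two theorems and the end-to-end corollary of Sheriff (2026), keeping their numbering.

- *Training* (Theorem 1, the main result). Taking $Q$ to be the window conditional in (1) bounds the truncation error. Taking $Q$ to be the histogram of the sample bounds the estimation error. No predictor is discretized.
- *End-to-end decoding* (Corollary 1). When the spacing exceeds the window radius, parallel and sequential decoding show the denoiser the same inputs. The factorization error is therefore at most $N$ times a truncation error that has already been bounded.
- *Optimality* (Theorem 2). The original hard instances mix because a conditional expectation shrinks oscillation. Their hidden signs are hard to learn by a one-line computation of a posterior mean.

Complete proofs appear in Appendix A.

## 2 Related work

**Learning the denoiser.** The statements, the window class, its parameters and the plan of comparing with a good window predictor are due to Sheriff (2026), whose proof is the only one we know. Prediction from short windows was studied earlier by Sharan et al. (2018). Inequality (1) is the standard plug-in argument of statistical decision theory (see Devroye et al., 1996), and Xu (2020) develops such mismatch bounds systematically. Our bound for the histogram is the Bretagnolle–Huber–Carol inequality (see van der Vaart and Wellner, 1996), whose short proof we include. Louati (2026) obtains faster rates for conditional probability tables with add-constant estimators, which differ from the floored risk minimizer analyzed here.

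**Composing learning with sampling.** The split of the sampler's error into learning and factorization terms appears in Ben-Hamu et al. (2025) and Lavenant and Zanella (2025). Sheriff (2026) shows that the weighting induced by a decoder is admissible. We include proofs of both facts along the same lines.

**Local and parallel decoding.** Huang, Li and Montanari (2026) analyze sequential finite-window sampling with exact conditionals. Performing well-separated local updates simultaneously is a familiar device, used in chromatic Gibbs sampling (Gonzalez et al., 2011) and distributed sampling (Feng and Yin, 2018). Hu et al. (2025) use a related reorganization of local denoisers. We use the device to bound the factorization error of the source.

**Lower bounds.** The hard family is that of Sheriff (2026). We verify its mixing by the classical minorization argument of Doeblin and Dobrushin. As in Assouad's method, we put a uniform prior on the hidden signs, but we bound the Bayes risk directly.

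## 3 Masked diffusion and the mixing assumptions

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, and put $\overline{\mathcal V}=\mathcal V\cup\{\mathsf{mask}\}$. The source $\pi$ is the law of $N$ consecutive tokens of a stationary process. We write $z\subseteq[N]$ for a set of visible positions and $\mathcal B(i,d)=\{j:|j-i|\le d\}$. Logarithms are natural, operations on vectors are entrywise, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Risk and weightings.** A *denoiser* $f$ assigns a distribution $f(\cdot\mid i,z,x_z)$ on $\mathcal V$ to each hidden position $i\notin z$. A *weighting* $\omega$ is a law of $(i,z,x)$ with $i\notin z$ and $x\sim\pi$. The risk and excess risk are
$$
R_\omega(f)=-\mathbb E_\omega\log f(x_i\mid i,z,x_z),\qquad \mathcal E_\omega(f)=R_\omega(f)-R_\omega(\pi),
$$
where $\pi$ also denotes the denoiser $\pi(x_i\in\cdot\mid x_z)$. A weighting is *admissible* if this is the conditional law of $x_i$ given $(i,z,x_z)$. In that case
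$$
\mathcal E_\omega(f)=\mathbb E_\omega\,\mathrm{KL}\big(\pi(x_i\in\cdot\mid x_z)\,\|\,f(\cdot\mid i,z,x_z)\big)\ge0. \tag{2}
$$
A *masking distribution* is a weighting in which $(i,z)$ is independent of $x$. It is always admissible.

**Sampler.** A *strategy* $\nu$ starts from $z_1=\emptyset$. At step $k$ it selects a nonempty set $S_k\subseteq[N]\setminus z_k$ using $(z_k,x_{z_k})$ and an independent seed $U$, and sets $z_{k+1}=z_k\cup S_k$. It is *non-adaptive* if it uses only $U$. The sampler draws the tokens of $S_k$ independently from $f(\cdot\mid i,z_k,x_{z_k})$, and $p_{\mathrm{alg}}$ is the law of its output.

We can also run $\nu$ on a true sequence $x\sim\pi$, revealing tokens instead of drawing them. Let $z(i)$ be the visible set when $i$ is selected in this run. The *induced weighting* $\omega_\nu$ is the law of $(i,z(i),x)$ for an independent uniform $i\in[N]$. The *factorization error* is the total correlation accumulated along the run:
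$$
\mathcal E_{\mathrm{fact}}(\nu)=\mathbb E\sum_k\mathrm{KL}\Big(\pi(x_{S_k}\in\cdot\mid x_{z_k})\,\Big\|\,\bigotimes_{i\in S_k}\pi(x_i\in\cdot\mid x_{z_k})\Big).
$$

**Conditional mixing.** Both assumptions have parameters $\tau_c>0$ and $C_0\ge1$.

**Assumption 1** (Conditional mixing). For all $d\ge0$, $i\notin z$ and $A\subseteq z\setminus\mathcal B(i,d)$,
$$
\mathbb E_{x\sim\pi}\,\mathrm{TV}\big(\pi(x_i\in\cdot\mid x_z),\,\pi(x_i\in\cdot\mid x_{z\setminus A})\big)\le C_0e^{-d/\tau_c}.
$$

Let $\kappa(d)$ be the largest total variation between $\pi(x_i\in\cdot\mid x_z=\xi)$ and $\pi(x_i\in\cdot\mid x_z=\xi')$. The maximum is over $i\notin z$ and configurations $\xi,\xi'$ of positive probability that agree on $z\cap\mathcal B(i,d)$.

**Assumption 2** (Strong conditional mixing). For all $d\ge0$, $\kappa(d)\le C_0e^{-d/\tau_c}$.

## 4 Learning a window denoiser

For an accuracy $\varepsilon'\in(0,1]$, the parameters of Sheriff (2026) are
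$$
p_{\min}=\frac{\varepsilon'}{10|\mathcal V|\log(10|\mathcal V|/\varepsilon')},\qquad \ell=\log\frac1{p_{\min}},\qquad w=w(\varepsilon')=\Big\lceil\tau_c\log\frac{4C_0(\ell+1)}{\varepsilon'}\Big\rceil. \tag{3}
$$
The *context* $c\in\overline{\mathcal V}^{2w}$ of $(i,z,x)$ records the tokens at offsets $\pm1,\dots,\pm w$ from $i$. Positions outside $z$, including those outside $[N]$, are recorded as $\mathsf{mask}$. Let $\Delta$ be the set of distributions on $\mathcal V$ with all entries at least $p_{\min}$. The *window class* $\mathcal F_w$ consists of all tables $f(a\mid c)$ with rows in $\Delta$. A table has $K=|\mathcal V|\,|\overline{\mathcal V}|^{2w}$ entries. An *ERM under* $\omega$ is any table in $\mathcal F_w$ with the smallest average log-loss on $n$ independent draws from $\omega$.

**Theorem 1** (Sample complexity). *Let $N\ge2$, $\varepsilon'\in(0,1]$ and $\delta\in(0,1)$. Suppose that either*

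*(a) Assumption 1 holds and $\omega$ is a masking distribution, or*

*(b) Assumption 2 holds and $\omega$ is admissible.*

*With probability at least $1-\delta$, every ERM $\hat f$ under $\omega$ has $\mathcal E_\omega(\hat f)\le\varepsilon'$, provided that*
$$
n\ge\frac{8\ell^2}{\varepsilon'^2}\Big(K\log2+\log\frac1\delta\Big). \tag{4}
$$
*In particular, $n\ge(1/\varepsilon')^{2+2\tau_c\log|\overline{\mathcal V}|+o(1)}\,|\mathcal V|\log(2/\delta)$ suffices, where $\varepsilon'\to0$ with $\tau_c,C_0,|\mathcal V|$ fixed.*

*Proof sketch.* Let $f^\star$ be the table whose rows are optimal for the window conditionals. These are close to the true conditionals, so (1) gives $\mathcal E_\omega(f^\star)\le\varepsilon'/2$. The table $\hat f$ is optimal for the histogram of context–token pairs. This is close to their true law, so (1) gives $\mathcal E_\omega(\hat f)-\mathcal E_\omega(f^\star)\le\varepsilon'/2$ (Appendix A.4).

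Part (b) covers $\omega_\nu$ for any adaptive strategy fixed before training, by Proposition 1 in Appendix A.3. The original explicit bound is $72\ell^2\varepsilon'^{-2}\big(K\log(72\ell/\varepsilon')+\log(2/\delta)\big)$, whose extra logarithm comes from the cover.

**Training objectives.** Masked cross-entropy averages the loss over all hidden positions of each sequence. The same proof covers its minimizer, with $18$ in place of $8$ in (4). See Remark 1 in Appendix A.4.

**Minimax optimality.** The exponent must grow linearly in $\tau_c\log|\mathcal V|$.

**Theorem 2** (Lower bound). *Let $\tau_c\ge1$ and $C_0\ge16$, and set*
$$
m=\max\{1,\tfrac{\tau_c}2\log\tfrac{C_0}2\},\qquad \varepsilon_0=\big(C_0e^{-3m/\tau_c}/(160m)\big)^2 .
$$
*Given $\varepsilon'\in(0,\varepsilon_0]$, let $d$ be the largest integer with $160\,d\,e^{3d/\tau_c}\sqrt{\varepsilon'}\le C_0$, and let $N\ge2d$. Let $\omega^*$ be the weighting with $i=N$ and $z=\{N-d,\dots,N-1\}$. There is a finite family of stationary sources, each with uniform marginals and satisfying Assumption 2, with the following property. If*
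$$
n(N-d)<\frac{|\mathcal V|^{d-1}}{300\,\varepsilon'}=(1/\varepsilon')^{1+(1-o(1))\frac{\tau_c}6\log|\mathcal V|},
$$
*then any predictor $\hat f$ computed from $n$ fully visible sequences has $\mathbb E\,\mathcal E_{\omega^*}(\hat f)\ge\varepsilon'$ on some source in the family.*

*Proof sketch.* The sources are nearly uniform Markov chains of order $d$, with one hidden sign for each word of length $d-1$. Each stretch of $d$ positions shrinks influence by a factor $O(d\sqrt{\varepsilon'})$. The posterior mean of a sign is the hyperbolic tangent of a weighted count, and its second moment is below $1/2$ (Appendices A.2 and A.4).

## 5 The end-to-end guarantee

The *dilated schedule* with spacing $b\le N$ has $b$ steps and selects $S_k=\{k,k+b,k+2b,\dots\}\cap[N]$ at step $k$.

**Corollary 1** (End-to-end bound). *Let Assumption 1 hold and let $n$ satisfy (4).*

*(i) Fix, before training, a non-adaptive strategy $\nu$, or any strategy if Assumption 2 holds. With probability at least $1-\delta$, the sampler that uses $\nu$ and an ERM under $\omega_\nu$ satisfies*
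$$
\mathrm{KL}(\pi\|p_{\mathrm{alg}})\le\mathcal E_{\mathrm{fact}}(\nu)+N\varepsilon'.
$$

*(ii) For $0<\varepsilon\le N\log|\mathcal V|$, a dilated schedule with $b\le2+O(\tau_c\log(C_0N|\mathcal V|/\varepsilon))$ steps has $\mathcal E_{\mathrm{fact}}\le\varepsilon$. For this schedule the bound in (i) is at most $\varepsilon+N\varepsilon'$.*

*Proof sketch for (ii).* Split each step into single-token steps. If $b>w$, this changes no context, so a window denoiser has the same risk under both schedules. The sequential schedule has no factorization error. Comparing the two schedules at $f^\star$ bounds the factorization error of the dilated one (Appendix A.5).

The additive $2$ comes from rounding and is also present in the original explicit spacing. Larger $\varepsilon$ needs no argument, since $\mathcal E_{\mathrm{fact}}\le N\log|\mathcal V|$ for every schedule.

## 6 Discussion

For the upper bounds, mixing is used once, to show that the window conditional is close to the true one. The sample is also used once, through the $\ell_1$ error of its histogram. The same truncation estimate determines how wide the window must be and how far apart simultaneous tokens must lie, which explains why both lengths are $\tau_c$ times a logarithm. The scope of the results is unchanged: the denoiser is trained under the weighting at which it is evaluated, and the two exponents agree only up to a constant factor. We have not revisited the examples of mixing sources, the random-order bound or the architecture results of Sheriff (2026).

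## References

- H. Ben-Hamu, I. Gat, D. Severo, N. Nolte and B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. 2025.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- W. Feng and Y. Yin. On local distributed sampling and counting. *PODC*, 2018.
- J. Gonzalez, Y. Low, A. Gretton and C. Guestrin. Parallel Gibbs sampling: from colored fields to thin junction trees. *AISTATS*, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614, 2025.
- B. Huang, R. Li and A. Montanari. Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.
- H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. 2025.
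- S. Louati. Minimax conditional distribution estimation under Kullback–Leibler loss. arXiv:2612.31097, 2026.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- A. Xu. Continuity of generalized entropy and statistical learning. arXiv:2012.15829, 2020.

# Appendix

## A Proofs

Appendices A.1–A.3 each prove one tool, and Appendices A.4 and A.5 prove the results. Theorem 1 uses only Lemma 1. Corollary 1 adds Proposition 1, and Lemma 2 is needed only for Theorem 2.

Besides Jensen's inequality, we quote two facts.

- *Hoeffding's inequality* (Hoeffding, 1963). The mean of $n$ i.i.d. variables in $[-a,a]$ exceeds its expectation by more than $r>0$ with probability at most $e^{-nr^2/(2a^2)}$.
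- *Pinsker's inequality*, used only for Theorem 2. For distributions $p,q$, $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$.

### A.1 Optimizing for the wrong distribution

**Lemma 1** (Mismatch). *Let $J$ be a finite set, $\mathcal G\subseteq[e^{-\ell},1]^J$ and $P,Q\in\mathbb R^J$. If $f$ maximizes $\langle Q,\log f\rangle$ over $\mathcal G$, then $\langle P,\log(g/f)\rangle\le\ell\|P-Q\|_1$ for every $g\in\mathcal G$.*

*Proof.* Optimality gives $\langle Q,\log(g/f)\rangle\le0$, and every entry of $\log(g/f)$ lies in $[-\ell,\ell]$. These are the two inequalities in (1). ∎

### A.2 Influence decay under weak interactions

**Lemma 2** (Weak interactions). *Suppose that $\pi(x)\propto\prod_{t=d+1}^N\varphi_t(x_{t-d},\dots,x_t)$, where $d\ge1$ and every factor takes values in $[1-\gamma,1+\gamma]$. If $\rho=8d\gamma<1$, then $\kappa(j)\le\rho^{\lfloor j/d\rfloor+1}$ for all $j\ge0$.*

*Proof.* Fix $i\notin z$ and condition throughout on a value of $x_{z\cap\mathcal B(i,j)}$. Call the remaining positions *free*, and write $\operatorname{osc}h=\max h-\min h$.

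Let $S$ be a set of free positions covered by two intervals of length $d$. At most $4d$ factors involve $S$. Given all other tokens, the probabilities of any two values of $x_S$ therefore have ratio at least
$$
\Big(\frac{1-\gamma}{1+\gamma}\Big)^{4d}\ge(1-2\gamma)^{4d}\ge1-\rho .
$$
So the conditional law of $x_S$ is at least $1-\rho$ times the uniform law. By averaging, the same holds given $x_T$ for any $T$ disjoint from $S$. The uniform part does not depend on $x_T$ and the remainder has mass $\rho$, so for every function $h$,
$$
\operatorname{osc}\mathbb E[h(x_S)\mid x_T]\le\rho\operatorname{osc}h. \tag{5}
$$

Fix $E\subseteq\mathcal V$, and let $h_k$ be the probability that $x_i\in E$ given all tokens outside $\mathcal B(i,kd)$. By (5) with $S=\{i\}$, $\operatorname{osc}h_0\le\rho$. By the product form, $h_k$ depends only on the free tokens in $\mathcal B(i,(k+1)d)\setminus\mathcal B(i,kd)$. Since $h_{k+1}$ is the conditional expectation of $h_k$ given the tokens outside $\mathcal B(i,(k+1)d)$, induction and (5) give $\operatorname{osc}h_k\le\rho^{k+1}$.

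For $k=\lfloor j/d\rfloor$, all free positions of $z$ lie outside $\mathcal B(i,kd)$. Each value of $\pi(x_i\in E\mid x_z)$ is thus an average of values of $h_k$, and any two differ by at most $\rho^{k+1}$. ∎

### A.3 From decoding to risk

Write $H(\pi)=-\mathbb E\log\pi(x)$.

**Proposition 1** (Risk of a decoder). *For every strategy $\nu$, the weighting $\omega_\nu$ is admissible, and it is a masking distribution if $\nu$ is non-adaptive. The sampler with denoiser $f$ satisfies*
$$
\mathrm{KL}(\pi\|p_{\mathrm{alg}})\le NR_{\omega_\nu}(f)-H(\pi)=\mathcal E_{\mathrm{fact}}(\nu)+N\mathcal E_{\omega_\nu}(f). \tag{6}
$$

*Proof.* Run $\nu$ on $x\sim\pi$. Visible sets increase, so the event $\{z_k=Z,\ S_k=S\}$ is determined by $(U,x_Z)$. Conditioning on this event therefore leaves the law of $x$ given $x_Z$ unchanged. This proves admissibility. If $\nu$ is non-adaptive, $(i,z(i))$ is a function of $(i,U)$ and is independent of $x$.

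The same observation, together with $\prod_k\pi(x_{S_k}\mid x_{z_k})=\pi(x)$, gives
$$
\mathcal E_{\mathrm{fact}}(\nu)=\mathbb E\sum_k\log\frac{\pi(x_{S_k}\mid x_{z_k})}{\prod_{i\in S_k}\pi(x_i\mid x_{z_k})}=NR_{\omega_\nu}(\pi)-H(\pi),
$$
which is the equality in (6). Given $U$, the sampler outputs $x$ with probability $p_U(x)=\prod_if(x_i\mid i,z(i),x_{z(i)})$. Jensen's inequality gives $-\log p_{\mathrm{alg}}(x)\le-\mathbb E_U\log p_U(x)$, and averaging over $x\sim\pi$ proves the inequality. ∎

### A.4 Learning a window denoiser

**Proof of Theorem 1.** Put $\alpha=\varepsilon'/(4(\ell+1))$ and $\lambda=|\mathcal V|p_{\min}$. By (3), $C_0e^{-w/\tau_c}\le\alpha$. With $s=\log(10|\mathcal V|/\varepsilon')$ we have $\ell+1=s+\log s+1\le2s$, so $\lambda=\varepsilon'/(10s)\le\alpha\le\frac14$.

*Truncation.* For $(i,z,x)\sim\omega$ with context $c$, let
$$
p=\pi(x_i\in\cdot\mid x_z),\qquad q_c=\pi(x_i\in\cdot\mid x_{z\cap\mathcal B(i,w)}).
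$$
By stationarity, $q_c$ depends only on $c$. We define it arbitrarily for impossible contexts. We have $\mathbb E_\omega\|p-q_c\|_1\le2\alpha$. In case (a), this is Assumption 1 with $A=z\setminus\mathcal B(i,w)$, applied for each $(i,z)$. In case (b) it holds pointwise, because $q_c$ is an average of conditionals $\pi(x_i\in\cdot\mid x_z=\xi')$ with $\xi'$ agreeing with $x_z$ inside the window.

Define $f^\star\in\mathcal F_w$ by letting its row $f^\star_c$ maximize $\langle q_c,\log f^\star_c\rangle$ over $\Delta$. The distribution $g=(1-\lambda)p+\lambda\,\mathrm{Unif}(\mathcal V)$ lies in $\Delta$, and $\mathrm{KL}(p\|g)\le-\log(1-\lambda)\le2\alpha$. By Lemma 1,
$$
\mathrm{KL}(p\|f^\star_c)=\mathrm{KL}(p\|g)+\langle p,\log(g/f^\star_c)\rangle\le2\alpha+\ell\|p-q_c\|_1 .
$$
Taking expectations and using (2),
$$
\mathcal E_\omega(f^\star)\le2(\ell+1)\alpha=\varepsilon'/2. \tag{7}
$$

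*Estimation.* Let $P\in\mathbb R^K$ be the law of $(c,x_i)$ under $\omega$, and let $\hat P$ be its empirical law in the sample. Every table has risk $R_\omega(f)=-\langle P,\log f\rangle$, and an ERM maximizes $\langle\hat P,\log f\rangle$ over $\mathcal F_w$. By Lemma 1,
$$
\mathcal E_\omega(\hat f)-\mathcal E_\omega(f^\star)=\langle P,\log(f^\star/\hat f)\rangle\le\ell\|\hat P-P\|_1 .
$$
The norm is the maximum of $\langle\sigma,\hat P-P\rangle$ over $\sigma\in\{\pm1\}^K$, and each $\langle\sigma,\hat P\rangle$ is a mean of $n$ i.i.d. variables in $[-1,1]$. By Hoeffding's inequality and (4),
$$
\mathbb P\big(\ell\|\hat P-P\|_1>\varepsilon'/2\big)\le2^Ke^{-n\varepsilon'^2/(8\ell^2)}\le\delta .
$$
Together with (7), this proves the guarantee.

*Rate.* The right side of (4) is at most $8\ell^2\varepsilon'^{-2}K\log(2/\delta)$. By (3), $\ell=O(\log(1/\varepsilon'))$ as $\varepsilon'\to0$, and
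$$
K\le|\mathcal V|\,|\overline{\mathcal V}|^2\big(4C_0(\ell+1)/\varepsilon'\big)^{2\tau_c\log|\overline{\mathcal V}|}.
$$
This gives the stated exponent. ∎

**Remark 1** (Masked cross-entropy). For each training sequence, draw $u$ uniformly from $[0,1]$ and hide each position independently with probability $u$. The loss is the average log-loss over the hidden set $M$, or zero if $M=\emptyset$. The latter event has probability $\int_0^1(1-u)^N\,du=1/(N+1)$. Conditioning on $M\ne\emptyset$, choosing $i\in M$ uniformly and setting $z=[N]\setminus M$ gives the uniform masking distribution $\omega_{\mathrm u}$.

Assign to each sequence $(N+1)/N$ times the empirical law of its $|M|$ context–token pairs, or the zero vector if $M=\emptyset$. These vectors are i.i.d., have $\ell_1$ norm at most $3/2$, and have as their mean the vector $P$ of $\omega_{\mathrm u}$. If $\hat P$ is their average, the masked cross-entropy minimizer maximizes $\langle\hat P,\log f\rangle$. The proof above applies with $a=3/2$ in Hoeffding's inequality, which changes $8$ to $18$ in (4).

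**Proof of Theorem 2.**

*Construction.* Put $\gamma=8\sqrt{\varepsilon'}$. The inequality $20s\gamma e^{3s/\tau_c}\le C_0$ holds at $s=m\ge1$, so $d\ge1$. It also holds at $s=\max\{d,m\}$, where $C_0\le2e^{2s/\tau_c}$. Hence $10s\gamma e^{s/\tau_c}\le1$ for this $s$, and so
$$
10\,d\gamma\le e^{-d/\tau_c}. \tag{8}
$$
Choose $\chi:\mathcal V\to\{-1,0,1\}$ with sum zero and at most one zero value. Let $v\in[\frac23,1]$ be the average of $\chi^2$. For $\theta\in\{\pm1\}^{\mathcal V^{d-1}}$, define order-$d$ transitions by
$$
\pi_\theta(a\mid\xi,y)=\frac{1+\gamma\theta_y\chi(\xi)\chi(a)}{|\mathcal V|},
$$
where $y$ lists the last $d-1$ tokens and $\xi$ is the token before them. Summing over $\xi$ shows that the uniform law on $\mathcal V^d$ is stationary. Let $\pi_\theta$ be the resulting stationary chain. Its marginal on any interval has the form required in Lemma 2, with $\rho\le e^{-d/\tau_c}$ by (8). Thus $\kappa(j)\le e^{-j/\tau_c}$ and Assumption 2 holds.

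*The signs remain uncertain.* Draw $\theta$ uniformly and let $\beta=\operatorname{arctanh}\gamma$. Since $\gamma\le\frac1{10}$, we have $\beta\le2\gamma$. Define
$$
L_y=\beta\sum\chi(x_{t-d})\,\chi(x_t)\,\mathbf 1\{(x_{t-d+1},\dots,x_{t-1})=y\},
$$
where the sum is over all training sequences and all $d<t\le N$. The likelihood is a product of factors each involving one sign, and $(1+\gamma r)/(1-\gamma r)=e^{2\beta r}$ for $r\in\{-1,0,1\}$. The posterior odds of $\theta_y=1$ are therefore $e^{2L_y}$, and the posterior mean of $\theta_y$ is $\tanh L_y$. Using $\tanh^2L\le L\tanh L$ and then the transition formula,
$$
\mathbb E\tanh^2L_y\le\mathbb E[L_y\tanh L_y]=\mathbb E[L_y\theta_y]=\frac{\beta\gamma v^2\,n(N-d)}{|\mathcal V|^{d-1}}\le\frac{2\gamma^2}{300\,\varepsilon'}<\frac12 .
$$
Every estimator of $\theta_y$ thus has mean squared error at least $1-\mathbb E\tanh^2L_y>\frac12$.

*Bounding the excess.* Under $\omega^*$, the visible word $(\xi,y)$ is uniform for every $\theta$. The true conditional mean of $\chi(x_N)$ is $\gamma v\chi(\xi)\theta_y$. By (2), Pinsker's inequality and $|\chi|\le1$,
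$$
\mathbb E\,\mathcal E_{\omega^*}(\hat f)\ge\frac1{2|\mathcal V|^d}\sum_{\xi,y}\mathbb E\Big(\gamma v\chi(\xi)\theta_y-\langle\hat f(\cdot\mid\xi,y),\chi\rangle\Big)^2\ge\frac1{2|\mathcal V|^d}\sum_{\xi,y}\frac{\gamma^2v^2\chi(\xi)^2}2=\frac{\gamma^2v^3}4 .
$$
The last expression equals $16v^3\varepsilon'>\varepsilon'$. The left side is an average over $\theta$, so some $\theta$ has expected excess at least $\varepsilon'$. Finally, $d=(1-o(1))\frac{\tau_c}6\log(1/\varepsilon')$, which gives the stated form of the threshold. ∎

### A.5 The end-to-end guarantee

**Proof of Corollary 1(i).** By Proposition 1, Theorem 1 applies to $\omega_\nu$. Substitute $\mathcal E_{\omega_\nu}(\hat f)\le\varepsilon'$ in (6). ∎

**Proof of Corollary 1(ii).** Let $\eta=\min\{1,\varepsilon/N\}$, and take the window radius $w(\eta)$ and the table $f^\star$ from the proof of Theorem 1 at accuracy $\eta$. Let $\nu$ be the dilated schedule with $b=\min\{N,w(\eta)+1\}$. Let $\nu'$ select one position at a time, going through $S_1$, then $S_2$, and so on. It is non-adaptive and has $\mathcal E_{\mathrm{fact}}(\nu')=0$.

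Distinct positions in the same $S_k$ are more than $w(\eta)$ apart. Each position therefore has the same context under $\nu$ and $\nu'$, so $R_{\omega_\nu}(f^\star)=R_{\omega_{\nu'}}(f^\star)$. Using (2), the equality in (6) for both schedules, and then (7),
$$
\mathcal E_{\mathrm{fact}}(\nu)\le\mathcal E_{\mathrm{fact}}(\nu)+N\mathcal E_{\omega_\nu}(f^\star)=N\mathcal E_{\omega_{\nu'}}(f^\star)\le N\eta/2\le\varepsilon .
$$

It remains to count the steps. Put $X=C_0N|\mathcal V|/\varepsilon$. Since $\varepsilon\le N\log|\mathcal V|$, we have $X\ge\max\{e,\sqrt{|\mathcal V|},C_0/\eta\}$. By (3) at accuracy $\eta$, where $\ell+1\le2\log(10|\mathcal V|/\eta)$,
$$
b\le2+\tau_c\log\frac{8C_0\log(10|\mathcal V|/\eta)}{\eta}\le2+\tau_c\log\big(8X\log(10X^3)\big)=2+O(\tau_c\log X).
$$
The schedule $\nu$ is non-adaptive, so part (i) gives $\mathrm{KL}(\pi\|p_{\mathrm{alg}})\le\varepsilon+N\varepsilon'$ with probability at least $1-\delta$. ∎
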